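# Lattice-free closures and relaxations of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a mixed-integer set with $p$ integer and $d$ continuous variables, and let $n=p+d$. We study the closure of its linear relaxation under the cuts from all lattice-free polyhedra of $\mathbb R^p$ with at most $h$ facets, where $2\le h\le 2^p$. By a theorem of Conforti and Del Pia, this closure is determined by the relaxations with $n(h-1)$ inequalities. We prove that $(h-1)d+2^p-p$ inequalities also suffice, which is fewer exactly when $h>2^p/p$. The smaller of the two numbers is optimal for $h\ge(1+o(1))2^p/p$, and it is always optimal up to an additive $O(h\log\log 2h)$. For $h=3$ and $h=4$ the exact values are $2n-2$ and $3n-4$.

**Keywords** Mixed integer programming · Disjunctive cuts · Lattice-free polyhedra · Helly-type theorems

**Mathematics Subject Classification** 90C11 · 90C10 · 52A35 · 52B20

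## 1 Introduction

For polyhedra $P=\{x\in\mathbb R^n: Ax\le b\}$ and $L\subseteq\mathbb R^n$, write
$$P\setminus L:=\overline{\operatorname{conv}}(P-\operatorname{int}L),$$
where "$-$" is the set difference. Let $\mathcal R^q(A,b)$ be the family of polyhedra defined by at most $q$ inequalities of $Ax\le b$. Conforti and Del Pia [6] proved that, if $L$ has $h\ge2$ facets, then
$$P\setminus L=\bigcap_{R\in\mathcal R^{n(h-1)}(A,b)}R\setminus L, \tag{1}$$
and that $n(h-1)$ cannot be decreased.

Their tight example keeps $L$ fixed. In integer programming $L$ is chosen by whoever derives the cut. We ask how many inequalities are needed when $L$ may be exchanged for another lattice-free polyhedron with no more facets.

Let $S=\mathbb Z^p\times\mathbb R^d$, with $p\ge1$, $d\ge0$ and $n=p+d$. A full-dimensional polyhedron $L'\subseteq\mathbb R^p$, not necessarily rational, is *lattice-free* if its interior contains no integer point. Let $\mathcal L_h$ be the family of sets $L'\times\mathbb R^d$, where $L'$ is lattice-free with at most $h$ facets, and let
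$$\mathcal C_h(P):=\bigcap_{L\in\mathcal L_h}P\setminus L .$$
We denote by $\rho=\rho(p,d,h)$ the smallest $q$ such that every system $Ax\le b$ satisfies
$$\mathcal C_h(P)=\bigcap_{R\in\mathcal R^q(A,b)}\mathcal C_h(R).$$
Every lattice-free polyhedron lies in one with at most $2^p$ facets [12], so we assume $2\le h\le2^p$ throughout. By (1), $\rho\le (h-1)d+(h-1)p$. Our main result is the following.

**Theorem 1** *For $2\le h\le 2^p$,*
$$\rho(p,d,h)\le\bar\rho:=(h-1)d+\min\{(h-1)p,\ 2^p-p\}.$$

Thus (1) charges $h-1$ inequalities to every variable, but the integer variables together never cost more than $2^p-p$. The new term is the smaller one exactly when $h>2^p/p$. The next theorem shows that this threshold is asymptotically right, and that little more can be gained on either side of it. Logarithms are to base 2.

**Theorem 2** *There is an absolute constant $\gamma$ such that the following hold for $2\le h\le2^p$.*

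i) *If $h\ge2^{p-1}$, or if $h\ge\big(1+\gamma\frac{\log p}{p}\big)\frac{2^p}{p}$, then $\rho=(h-1)d+2^p-p$.*

ii) *If $h=2$, or $\gamma\le h\le p+1$, or $h=2^k/(k+1)$ with $k=2^r-1\le p$ and $r\ge3$, then $\rho=n(h-1)$.*

iii) *In all cases, $\rho\ge\bar\rho-\gamma h\log\log 2h$.*

Three and four facets are exceptional. Here the bound from (1) is not attained, however many integer variables there are.

**Theorem 3** *For $p\ge2$ we have $\rho(p,d,3)=2n-2$ and $\rho(p,d,4)=3n-4$.*

All our lower bounds hold in a strong form. We give a rational polytope $P$ and a point outside $\mathcal C_h(P)$ that lies in $\operatorname{conv}(R\cap S)$ for every relaxation $R$ with too few inequalities. No valid cut of any kind for such a relaxation removes this point. We do not determine $\rho$ exactly outside the cases listed above.

The set $\mathcal C_2(P)$ is the split closure, for which Andersen, Cornuéjols and Li [1] showed that basic relaxations suffice. Disjunctions with a prescribed number of terms were studied by Jörg [11], and Averkov, Basu and Paat [2] analyzed the strength of $\mathcal C_h$ for corner polyhedra. Basic relaxations do not suffice for cross cuts [8], and Balas and Kis [3] characterized the lift-and-project cuts that they yield. As far as we know, (1) gives the best previous bound on $\rho$ for general $h$.

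A second line of work concerns validity alone. By the theorem of Doignon, Bell and Scarf [9,5,14] and its mixed-integer version [10], a linear system with no solution in $S$ has such a subsystem with at most $2^p(d+1)$ inequalities. In the plane, pairs of inequalities determine the integer hull (see [4]). These results do not imply Theorem 1, because a cut that stays valid for a subsystem may need a larger disjunction to be derived from it. Our proof applies the parity argument behind these results to the multipliers of a disjunctive cut, and lets the disjunction vary with them.

Section 2 contains the upper bounds and Sect. 3 the lower bounds.

## 2 Proof of main result

The first lemma is a standard fact on lattice-free sets (see [12]). We include a proof to keep track of the number of facets.

**Lemma 1** *Every member of $\mathcal L_h$ is contained in a member of $\mathcal L_h$ whose recession cone is a linear space.*

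*Proof* Let $L'=\{z: c^jz\le\delta^j,\ j=1,\dots,h\}$ be lattice-free, with all $c^j\neq0$. Let $J$ be the set of indices $j$ such that $c^j$ vanishes on $\operatorname{rec}L'$. There is $r\in\operatorname{rec}L'$ with $c^jr<0$ for all $j\notin J$. Let $L''$ be defined by the inequalities indexed by $J$.

Suppose that $z\in\mathbb Z^p\cap\operatorname{int}L''$. By Dirichlet's approximation theorem, there are arbitrarily large $t$ for which $tr$ is arbitrarily close to some $u\in\mathbb Z^p$. For a suitable choice, $z+u\in\operatorname{int}L'$, a contradiction. So $L''$ is lattice-free.

If $r'\in\operatorname{rec}L''$, then $r'+tr\in\operatorname{rec}L'$ for large $t$, and so $c^jr'=0$ for all $j\in J$. Hence $\operatorname{rec}L''$ is a linear space. □

The next lemma describes $\mathcal C_h(P)$ without reference to $L$.

**Lemma 2** *A point $\bar x\in P$ is not in $\mathcal C_h(P)$ if and only if there are row vectors $y^1,\dots,y^h\ge0$ and $a\in\mathbb R^n$ such that the functions*
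$$\ell_j(x):=y^j(Ax-b)-a(x-\bar x)-1,\qquad j=1,\dots,h,$$
*satisfy*
$$\ell_1,\dots,\ell_h\ \text{ do not depend on the last } d \text{ variables}, \tag{2}$$
$$\max_j\ell_j(z)\ge0\quad\text{for all }z\in\mathbb Z^p. \tag{3}$$

*Proof* Assume (2) and (3). Since $\ell_j(\bar x)\le-1$ for all $j$, the polyhedron $L=\{x:\ell_j(x)\le0,\ j=1,\dots,h\}$ is full-dimensional, and its interior is given by the strict inequalities. Hence $L\in\mathcal L_h$. Every $x\in P-\operatorname{int}L$ has $\ell_j(x)\ge0$ for some $j$, and therefore satisfies $a(x-\bar x)\le-1$. So $\bar x\notin P\setminus L$.

Conversely, let $\bar x\notin P\setminus L$, where $L=\{x:c^jx\le\delta^j,\ j=1,\dots,h\}\in\mathcal L_h$ and facet-defining inequalities are repeated if necessary. By Lemma 1 we may assume that $\operatorname{rec}L$ is a linear space. Choose $a$ so that $a(x-\bar x)\le-1$ is valid for $P\setminus L$, taking $a=0$ if this set is empty.

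We claim that $ax$ is bounded above on $P$. We may assume that there is a point $x\in P-\operatorname{int}L$. Let $r\in\operatorname{rec}P$. If $r\in\operatorname{rec}L$, then $x+tr\notin\operatorname{int}L$ for all $t$. Otherwise $x+tr\notin L$ for large $t$. In both cases $ar\le0$, which proves the claim.

Consequently, the dual of $\max\{ax: Ax\le b,\ c^jx\ge\delta^j\}$ is feasible. If the primal is feasible, its value is at most $a\bar x-1$. If it is not, the dual is unbounded. Either way there are $y^j\ge0$ and $\mu_j\ge0$ with
$$y^jA-\mu_jc^j=a,\qquad y^jb-\mu_j\delta^j\le a\bar x-1 .$$
Then $\ell_j$ has linear part $\mu_jc^j$, and $\ell_j(x)\ge\mu_j(c^jx-\delta^j)$. This gives (2) and (3). □

We now prove Theorem 1.

*Proof* In view of (1), it is enough to show that $\rho\le q$, where
$$q:=(h-1)d+2^p-p=hd+2^p-n .$$
Given $\bar x=(\bar z,\bar w)\notin\mathcal C_h(P)$, we must find $R\in\mathcal R^q(A,b)$ with $\bar x\notin\mathcal C_h(R)$. If $\bar x\notin P$, one violated inequality is enough. So assume $\bar x\in P$. Take vectors as in Lemma 2, and let $T$ be the sum of all entries of $y=(y^1,\dots,y^h)$.

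Fix an integer $N_0>\|\bar z\|_\infty$. For each integer $N\ge N_0$, let $X_N=\{-N,\dots,N\}^p$. Let $F_N$ be the set of pairs $(y,a)$ that satisfy $y\ge0$, (2), and
$$\psi(z):=\max_j\ell_j(z)+\|z\|_2^2/N\ \ge\ 0\quad\text{for all }z\in X_N. \tag{4}$$
This set is closed, and it contains the pair given by Lemma 2.

The pairs in $F_N$ whose $y$-entries sum to at most $T$ lie in a bounded set that does not depend on $N$. Indeed, by (2) the last $d$ components of $a$ are those of $y^1A$. For $z\in X_{N_0}$, inequality (4) bounds $a\big((z,\bar w)-\bar x\big)$ from above. The vectors $z-\bar z$, $z\in X_{N_0}$, positively span $\mathbb R^p$, so the first $p$ components of $a$ are bounded too.

Choose $(y_N,a_N)\in F_N$ by minimizing first the sum of the entries of $y$, and then each coordinate of $(y,a)$ in turn. This pair is not the midpoint of two distinct points of $F_N$. For $z\in X_N$, let $j(z)$ be an index that attains the maximum in (4) at $(y_N,a_N)$. The constraints $y\ge0$, (2), and
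$$\ell_{j(z)}(z)+\|z\|_2^2/N\ge0,\qquad z\in X_N, \tag{5}$$
are linear in $(y,a)$. They define a polyhedron that is contained in $F_N$ and contains $(y_N,a_N)$. So $(y_N,a_N)$ is a vertex of this polyhedron.

At this vertex, inequality (5) is tight exactly when $\psi(z)=0$. The function $\psi$ is strictly convex, and it is nonnegative on $X_N$. If two of its zeros in $X_N$ were congruent modulo 2, it would be negative at their midpoint, which is in $X_N$. Hence at most $2^p$ inequalities (5) are tight.

Let $m$ be the number of rows of $A$. There are $hm+n$ variables, and (2) consists of $hd$ equations. So at least $hm+n-hd-2^p$ of the constraints $y\ge0$ are tight. That is, $y_N$ has at most $q$ nonzero entries.

Let $(y,a)$ be an accumulation point of the pairs $(y_N,a_N)$ as $N\to\infty$. It satisfies $y\ge0$, (2) and (3), and $y$ has at most $q$ nonzero entries. Let $R$ be defined by the inequalities of $Ax\le b$ that have a positive multiplier in some $y^j$. Then $R\in\mathcal R^q(A,b)$, and Lemma 2 applied to $R$ gives $\bar x\notin\mathcal C_h(R)$. □

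**Corollary 1** *For $p\ge2$ we have $\rho(p,d,3)\le2n-2$ and $\rho(p,d,4)\le3n-4$.*

*Proof* Let $h\in\{3,4\}$ and $\bar x\notin P\setminus L$, with $L=L'\times\mathbb R^d\in\mathcal L_h$. By Lemma 1 we may assume that $L'=K+W$, where $W$ is a linear space and $K\subseteq W^\perp$ is a polytope with at most $h$ facets. In particular $\dim W^\perp\le h-1$.

Let $\overline W$ be the smallest rational subspace containing $W$. By Kronecker's theorem, $\mathbb Z^p+W$ is dense in $\mathbb Z^p+\overline W$. The open set $\operatorname{int}L'$ misses the former set, so it misses the latter. Hence $L'+\overline W$ is lattice-free. It has as many facets as a projection of $K$. This number is at most $h$, because $K$ is a segment, a polygon or (when $h=4$) a tetrahedron.

After a unimodular transformation, $(L'+\overline W)\times\mathbb R^d$ is therefore in the family $\mathcal L_h$ associated with $\mathbb Z^k\times\mathbb R^{n-k}$, where $k=\min\{p,h-1\}$. That family is contained in the original one. Applying Theorem 1 to it gives a relaxation $R$ with $\bar x\notin\mathcal C_h(R)$ and at most $(h-1)(n-k)+2^k-k$ inequalities. This number is $2n-2$ for $h=3$, $k=2$, and it is $3n-4$ for $h=4$, $k\in\{2,3\}$. □

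## 3 Tightness of the bound

The example in [6] protects a facet of $L$ with $n$ inequalities. We do the same with one inequality for each of several affinely independent integer points on the facet. Deleting an inequality then lets in a point of $S$, which no other choice of $L$ can remove.

A *marking* of $S$ of *size* $h\ge2$ consists of rational affine functions $\ell_1,\dots,\ell_h$ satisfying (2) and (3), together with nonempty affinely independent sets $V_1,\dots,V_h\subseteq\mathbb Z^n$. We require that $V=\bigcup_jV_j$ affinely spans $\mathbb R^n$ and that
$$\ell_j=0\ \text{ on }V_j,\qquad \ell_j<0\ \text{ on }V_i\quad(i\ne j).$$
All $\ell_j$ are negative at the barycenter of $V$, so $L=\{x:\ell_j(x)\le0,\ j=1,\dots,h\}$ belongs to $\mathcal L_h$. The *deficiency* of the marking is $hn-|V|$.

A *floor* of the marking is a rational affine function $g$ with the following properties:

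- $g\ge0$ on $V$;
- the zeros of $g$ in $V$ are exactly $n$ affinely independent points;
- for each $j$, either $g$ is positive somewhere on $V_j$, or $\ell_j=-g$.

If the deficiency is zero, then $-\ell_1$ is a floor.

**Lemma 3** *If $S$ has a marking of size at most $h$ with a floor, then $\rho(p,d,h)\ge|V|-n$.*

*Proof* Let $V_0$ be the set of zeros of $g$ in $V$, and let $U_j=V_j-V_0$. For each $v\in U_j$, choose a rational affine function $g_v$ that equals $g(v)$ at $v$ and vanishes on the rest of $V_j$. When $U_j\neq\emptyset$, the function $g-\sum_{v\in U_j}g_v$ vanishes on $V_j$. Adding it to one of the $g_v$, we may assume that $\sum_{v\in U_j}g_v=g$.

For a large integer $M$, let $P$ be defined by the $|V|-n$ inequalities
$$g_v(x)+M\ell_j(x)\le0\qquad\text{for all } j \text{ and all } v\in U_j, \tag{6}$$
and by the inequalities of a rational box containing $V$. The inequality indexed by $v$ is violated by $v$ and by no other point of $V$.

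If $U_j\ne\emptyset$, summing (6) over $U_j$ shows that $g\le0$ on $P\cap\{x:\ell_j(x)\ge0\}$. If $U_j=\emptyset$, the same holds because $\ell_j=-g$. Thus $g\le0$ on $P\setminus L$.

The simplices $\operatorname{conv}(V_0\cup\{v\})$, $v\in V-V_0$, share the facet $\operatorname{conv}V_0$ and lie on the same side of it. So they have a common point $\bar x$ with $g(\bar x)>0$, and $\bar x\notin\mathcal C_h(P)$. A relaxation $R$ with fewer than $|V|-n$ inequalities omits (6) for some $v$. It then contains $V_0\cup\{v\}$, and hence $\bar x\in\operatorname{conv}(R\cap S)\subseteq\mathcal C_h(R)$. □

**Lemma 4** *Suppose that $\mathbb Z^k$, with $k\le p$, has a marking of size $h$ and deficiency $D$. If it has a floor, or if $k<n$, then $\rho(p,d,h)\ge n(h-1)-D$.*

*Proof* We show how to add one variable, integer or continuous, to a marking. Choose an affine basis $B\subseteq V$ of the space, and set
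$$t(v)=0\ \text{ for }v\in B,\qquad t(v)=1\ \text{ for }v\in V-B. \tag{7}$$
Keep the functions $\ell_j$, choose $v_j\in V_j$, and replace $V_j$ with
$$\{(v,t(v)):v\in V_j\}\cup\{(v_j,t(v_j)+1)\}. \tag{8}$$
The result is a marking with the same size and deficiency, and the new coordinate is a floor. After $n-k$ such steps we have a marking of $S$ with a floor and $|V|=hn-D$. Now apply Lemma 3. □

It remains to find markings of small deficiency. A *tower* in $\mathbb Z^k$ is a set obtained from the one-point set $\mathbb Z^0$ by $k$ steps of the form
$$Q\ \longmapsto\ \{(v,t(v)+\varepsilon): v\in Q,\ \varepsilon\in\{0,1\}\},$$
with an arbitrary function $t:Q\to\mathbb Z$ at each step. For example, $\{0,1\}^k$ is a tower. By induction, a tower $Q$ affinely spans $\mathbb R^k$ and has exactly one point in each class modulo 2. Moreover, all its points are vertices of $\operatorname{conv}Q$, and $\operatorname{conv}Q\cap\mathbb Z^k=Q$.

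A *face* of $Q$ is the vertex set of a nonempty face of $\operatorname{conv}Q$. We call it *independent* if it is affinely independent. Nonempty subsets of independent faces are independent faces. So a partition of $Q$ into independent faces can be refined to any larger number of parts, up to $2^k$.

For the cube, the next lemma appears in the proof of [2, Lemma 8].

**Lemma 5** *Let a tower $Q\subseteq\mathbb Z^k$ be partitioned into faces $Q_1,\dots,Q_h$. Let $\ell_j$ be an affine function that is zero on $Q_j$ and negative on $Q-Q_j$. Then $\max_j\ell_j\ge0$ on $\mathbb Z^k$.*

*Proof* Suppose not. Among the integer points where all $\ell_j$ are negative, let $z$ be one nearest to $\operatorname{conv}Q$. Since $z\notin Q$, its distance from $\operatorname{conv}Q$ is positive. Take $v\in Q$ congruent to $z$ modulo 2. All $\ell_j$ are negative at the integer point $(z+v)/2$, which is nearer to $\operatorname{conv}Q$, a contradiction. □

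In particular, a partition of a tower into $h\ge2$ independent faces gives a marking of deficiency $hk-2^k$. The independent faces of the cube have at most two points. We now construct towers in which the parts have almost $k$ points on average.

**Lemma 6** *For $k\ge32$, some tower in $\mathbb Z^k$ has a partition into at most $2^k/(k-4\log k-4)$ independent faces.*

*Proof* Let $\alpha=\lceil2\log k\rceil$ and $\beta=k-2\alpha$. Partition $\{0,1\}^\alpha$ into sets $G_i$, $i=1,\dots,\lceil2^\alpha/\beta\rceil$, with at most $\beta$ points each. Let $\pi=(1,2,4,\dots,2^{\beta-1})$. The hyperplane $\{w\in\mathbb R^\beta:\pi w=i2^\beta\}$ contains $\beta$ affinely independent integer points. Assign distinct ones, denoted $\tau(u)$, to the points $u\in G_i$. Then
$$Q'=\{(u,\tau(u)+w):u\in\{0,1\}^\alpha,\ w\in\{0,1\}^\beta\}$$
is a tower.

Let $\lambda$ be the linear function that applies $\pi$ to the last $\beta$ coordinates. For $u\in G_i$, its value at $(u,\tau(u)+w)$ is $i2^\beta+\pi w$, and this value determines $i$ and $w$. Hence $\lambda$ has $\lceil2^\alpha/\beta\rceil2^\beta$ level sets on $Q'$, and each is affinely independent.

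We turn these level sets into faces by lifting them to a parabola. Consider the tower
$$Q=\{(v,\lambda(v)^2\mathbf 1+\varepsilon):v\in Q',\ \varepsilon\in\{0,1\}^\alpha\}\subseteq\mathbb Z^k ,$$
where $\mathbf 1$ is the all-ones vector. Fix a value $c$ of $\lambda$ on $Q'$ and a vector $\varepsilon\ne\mathbf 1$. Choose $\omega\in\mathbb Q^\alpha$ with $\sum_i\omega_i=1$ such that $\omega_i>0$ if $\varepsilon_i=0$, and $\omega_i<0$ if $\varepsilon_i=1$. At the point $(v,\lambda(v)^2\mathbf 1+\varepsilon')$ of $Q$, the affine function
$$(v,s)\longmapsto\omega(s-\varepsilon)-2c\lambda(v)+c^2$$
takes the value $(\lambda(v)-c)^2+\omega(\varepsilon'-\varepsilon)$. This is nonnegative, and it is zero exactly when $\lambda(v)=c$ and $\varepsilon'=\varepsilon$. So each pair $(c,\varepsilon)$ gives an independent face of $Q$.

These faces are disjoint, and they cover all points of $Q$ except the $2^{\alpha+\beta}$ points with $\varepsilon=\mathbf 1$. We take those as singletons. The number of parts is at most
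$$\Big(\frac{2^\alpha}{\beta}+1\Big)2^{\alpha+\beta}+2^{\alpha+\beta}\le2^k\Big(\frac1\beta+\frac2{k^2}\Big)\le\frac{2^k}{\beta-2},$$
and $\beta-2\ge k-4\log k-4$. □

One more step provides a floor and lets us adjust the size.

**Lemma 7** *Let a tower $Q\subseteq\mathbb Z^k$, $k\ge1$, be partitioned into $H$ independent faces, so that each point of some affine basis $B\subseteq Q$ is a part. For $H\le h\le2H-k-1$, there is a marking of $\mathbb Z^{k+1}$ of size $h$ with a floor and with $|V|\ge2^kh/H$. If $h=2H-k-1$, or if all parts are singletons, its sets $V_j$ partition a tower into independent faces.*

*Proof* Extend $Q$ to a tower $Q^+$ using the function $t$ of (7), with $Q$ in place of $V$. For each part $F$, the $2|F|$ points of $Q^+$ that project to $F$ form a face. We may *keep* this face and mark $|F|+1$ of its points as in (8). If $F\cap B=\emptyset$, we may instead *divide* it into the independent faces $F\times\{1\}$ and $F\times\{2\}$, and mark all $2|F|$ points.

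Divide the faces over $h-H$ largest parts, avoiding the $k+1$ singletons of $B$, and keep the others. By Lemma 5 we obtain a marking of size $h$, and the last coordinate is a floor. The divided parts contain at least $(h-H)2^k/H$ points of $Q$, so
$$|V|\ge2^k+(h-H)2^k/H=2^kh/H .$$
In the two special cases, every kept face lies over a singleton, and so consists of two marked points. □

We now prove Theorem 2. The upper bounds in i) and ii) follow from Theorem 1.

*Proof* Let $\kappa(k)=k-5\log k$ and $H(k)=\lceil2^k/\kappa(k)\rceil$. Fix $k_0$ so large that, for all $k\ge k_0$,
$$\frac{2^k}{k-4\log k-4}+k+1\le H(k)\le2^k,\qquad H(k+1)\le2H(k)-k,\qquad \frac{2^k}{H(k)}\ge\kappa(k)-1 .$$
For $k\ge k_0$, take the partition of Lemma 6, separate the points of an affine basis, and refine further. This shows that the hypothesis of Lemma 7 can be met with $H=H(k)$.

i) If $p=1$, use the marking of $\mathbb Z$ with $V_1=\{0\}$ and $V_2=\{1\}$, which has deficiency zero.

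Let $p\ge2$. We apply Lemma 7 with $k=p-1$ to obtain a tower in $\mathbb Z^p$ whose partition into $h'$ independent faces is a marking with a floor. The cube, partitioned into singletons, gives $h'=2^{p-1}$. For $p>k_0$ we can also take
$$h'=2H(p-1)-p\le2^p/\kappa(p-1).$$
If $\gamma$ is large enough, the hypothesis of i) ensures that $h'\le h$ for one of these choices.

If $d=0$, Lemma 3 gives $\rho\ge2^p-p$. If $d\ge1$, refine the partition to exactly $h$ parts. Lemma 4, with $k=p$ and $D=hp-2^p$, gives $\rho\ge(h-1)d+2^p-p$.

ii) By Lemma 4 it suffices to find a marking of size $h$ and deficiency zero in dimension at most $p$. For $h=2$ we gave one above.

Let $k=2^r-1$ with $r\ge3$. For each of the $2^k/(k+1)$ words $w$ of the binary Hamming code of length $k$, let
$$\ell_w(z)=1-\sum_{i:\,w_i=0}z_i-\sum_{i:\,w_i=1}(1-z_i),$$
and let $V_w$ consist of the $k$ neighbors of $w$ in the cube. These points are affinely independent, and they have Hamming distance at least 2 from every other codeword. So only (3) needs to be checked.

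Given $z\in\mathbb Z^k$, let $v$ be the nearest point of $\{0,1\}^k$. Put $e_i=|z_i-v_i|$ and $E=\sum_ie_i$. If the codeword $w$ differs from $v$ exactly on the set $I$, then
$$\ell_w(z)=1-|I|+E-2\sum_{i\in I}e_i .$$
If $v$ is a codeword, take $I=\emptyset$. Otherwise some $I=\{i\}$ gives a codeword, and then $\ell_w(z)\ge0$ provided that $e_i=0$. Suppose $e_i\ge1$. The other coordinates split into $(k-1)/2\ge2$ pairs whose parity-check columns add up to column $i$, and each such pair $I$ gives a codeword. For one of them $2\sum_{i'\in I}e_{i'}\le E-1$, and so $\ell_w(z)\ge0$.

Finally, for every large $h$ we construct a marking of $\mathbb Z^{h-1}$ of size $h$ and deficiency zero. Let $G=\mathbb Z/h\mathbb Z$. There is a function $\chi:G\to\{\pm1\}$ with $\chi(-u)=\chi(u)$ such that
$$\theta(s):=\sum_{u\in G}\chi(u)\chi(s-u)\quad\text{satisfies}\quad|\theta(s)|\le h/10\ \text{ for all }s\ne0 .$$
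To see this, choose an independent uniform sign for each set $\{u,-u\}$. For $s\ne0$ the mean of $\theta(s)$ lies in $[0,2]$, and changing one sign changes $\theta(s)$ by at most 8. By the bounded differences inequality [13], each $s$ fails with probability $e^{-\Omega(h)}$.

Let
$$\Lambda=\Big\{x\in\mathbb Z^G:\ \sum_ux_u=2,\quad\sum_ux_uu=0\text{ in }G,\quad\prod_u\chi(u)^{x_u}=-1\Big\},$$
and let $\ell_j(x)=-1-x_j$ for $j\in G$. Write $\mathbf e_u$ for the unit vectors. A nonnegative point of $\Lambda$ would have the form $\mathbf e_u+\mathbf e_{-u}$, and this violates the last condition. Hence $\max_j\ell_j\ge0$ on $\Lambda$.

Fix $j$. Call a triple $(u_1,u_2,u_3)$ with sum $j$ *good* if $\chi(j)\chi(u_1)\chi(u_2)\chi(u_3)=-1$. For a good triple, the point $\mathbf e_{u_1}+\mathbf e_{u_2}+\mathbf e_{u_3}-\mathbf e_j$ lies in $\Lambda$. So no $u_i$ equals $j$, and at this point $\ell_j=0$ while all other $\ell_i$ are negative.

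We claim that $h-1$ of these points are affinely independent. Otherwise the vectors $\mathbf e_{u_1}+\mathbf e_{u_2}+\mathbf e_{u_3}$ do not span $\{x:x_j=0\}$. Then there is a nonzero $\phi\in\mathbb R^G$ with $\phi_j=0$ and $\phi_{u_1}+\phi_{u_2}+\phi_{u_3}=0$ for all good triples. It follows that
$$\sum_{u_1+u_2+u_3=j}(\phi_{u_1}+\phi_{u_2}+\phi_{u_3})^2=\chi(j)\sum_{u_1+u_2+u_3=j}\chi(u_1)\chi(u_2)\chi(u_3)(\phi_{u_1}+\phi_{u_2}+\phi_{u_3})^2 .$$
The left side equals $3h\|\phi\|^2+6(\sum_u\phi_u)^2$. Up to sign, the right side equals
$$3\sum_{u\ne j}\phi_u^2\,\chi(u)\theta(j-u)+6\sum_{u,v}\phi_u\chi(u)\,\Gamma_{uv}\,\phi_v\chi(v),$$
where $\Gamma_{uv}=\chi(j-u-v)$. The matrix $\Gamma$ is symmetric and $(\Gamma^2)_{uv}=\theta(v-u)$. So its spectral norm satisfies $\|\Gamma\|^2\le h+h(h-1)/10\le h^2/9$ for $h\ge81$. The right side is thus at most $2.3\,h\|\phi\|^2$, a contradiction.

In particular $\Lambda$ is nonempty, so it is a translate of a lattice of rank $h-1$. Identifying $\Lambda$ with $\mathbb Z^{h-1}$ gives the required marking.

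iii) Suppose first that $h<2^{k_0+1}$, and let $k=\lceil\log h\rceil$. If $k=p$, then i) applies. Otherwise partition $\{0,1\}^k$ into $h$ edges and vertices. This marking has deficiency at most $(k_0+1)h$, and Lemma 4 applies because $k<n$.

Now let $h\ge2^{k_0+1}$. Let $k$ be the largest integer with $k_0\le k\le p-1$ and $H(k)\le h$. Note that $k=O(\log h)$. If $h\ge2H(k)-k$, then $H(k+1)\le h$, so $k=p-1$ and the proof of i) gives $\rho=\bar\rho$. Otherwise Lemma 7 gives a marking of $\mathbb Z^{k+1}$ of size $h$ with a floor. Its deficiency is at most
$$h(k+1)-h(\kappa(k)-1)=h(5\log k+2)=O(h\log\log 2h).$$
Since $\bar\rho\le n(h-1)$, Lemma 4 completes the proof. □

We can now prove Theorem 3.

*Proof* The upper bounds are Corollary 1. If $n=2$, both values equal 2, by Theorem 2 i). If $n>2$, partition $\{0,1\}^2$ into $h\in\{3,4\}$ independent faces, and apply Lemma 4 with $k=2$ and $D=2h-4$. □

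We end with a consequence for infeasible systems. Take the marking of $\mathbb Z^n$ given by Lemma 6, and write the inequalities (6) with $g\equiv1$ and $U_j=V_j$. These $2^n$ inequalities have no integer solution, and each of them is needed for that. Yet they define a polyhedron in the interior of a lattice-free polyhedron with only $(1+o(1))2^n/n$ facets.

By Helly's theorem, each term of a disjunction that refutes such a system accounts for at most $n$ of its inequalities, so at least $2^n/n$ terms are necessary. This is the counting behind the lower bound of Dadush and Tiwari [7] for branching proofs. Our example shows that it is asymptotically exact for unrestricted disjunctions. We do not know whether a branching tree can attain it.
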